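# Linear robust adaptive model predictive control: A square-root law for complexity and conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many constraints a quadratic program (QP) needs for robust adaptive model predictive control (MPC) of a linear system with $p$ unknown parameters in a hypercube. A QP has conservatism $\kappa$ if it is feasible on the maximal $\lambda$-contractive set, under arbitrary nonlinear feedback, of the system whose hypercube is inflated by the factor $\kappa$. We fix $\lambda\in[1/2,1)$ and assume that the additive disturbance is small relative to this set.

Among systems whose dimensions and condition number are at most $p^{2\ln p+5}$, the logarithm of the worst-case number of constraints is $p/\kappa^2$, up to polylogarithmic factors and additive terms. If they are at most $p^a$ for a fixed $a\ge5$, polynomial size suffices for $\kappa=p^\vartheta$ with $\vartheta>1/2$ and fails for $\vartheta<1/2$. The lower bound is unconditional and covers every safe formulation whose constraints are linear in the state and the decision variables. The upper bound is attained by an explicit adaptive scheme with recursive feasibility, constraint satisfaction and finite-gain $\mathcal L_2$ stability. Weaker lower bounds are given for semidefinite programs and for parameters of rank one.

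## I. Introduction

*Motivation:* Robust adaptive MPC encloses the unknown parameters in a shrinking set and certifies the constraints for every model in that set. Each known certificate pays for accuracy with a larger online problem. Köhler, Andina, Soloperto, Müller and Allgöwer [1] proposed a QP of fixed size with a scalar tube, compared it with other tubes on an example, and found the trade-off to be problem dependent. Their QP still contains a factor of $2^p$ constraints. This leaves two questions. Could a better formulation be both small and accurate? If not, what is the least conservatism that a QP of a given size can guarantee?

*Related work:* Polytopic tubes for adaptive MPC are developed in [1]–[3]. Ellipsoidal tubes improve the scaling with the dimension [4], [5], and [6] updates the tube ingredients online. These works compare conservatism mainly by simulation.

Scenario trees [7] and set iterations [8] approach the best nonlinear feedback at exponential cost. Parameterized tubes [9] avoid this growth for additive disturbances by superposing partial trajectories, and [10] combines a tree with a tube. A priori approximation factors are known for a quadratic certificate [11], for two-stage robust programs [12] and for the joint spectral radius [13]. Lower bounds for several classes of Lyapunov functions are given in [14]. We are not aware of earlier work that determines the worst-case trade-off between size and conservatism for all QPs as $p$ grows.

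Our lower bound uses nonnegative factorizations of slack matrices [15], [16]. The closest result is Fawzi's [17, Thm. 2], which combines such factorizations with hypercontractivity for random quadratic forms. We apply that argument to multilinear forms generated by the dynamics. The upper bound borrows superposition from [9], outer polytopes with few vertices from [12], and the spreading of a norm equivalence constant over several steps from [13].

*Contribution:* We answer both questions in the worst case, under the assumptions in the abstract.

- We construct an adaptive scheme whose tubes may branch only a limited number of times (Theorem 1). With branching budget $J$ and condition number $\beta$, it has conservatism $O(\sqrt p\,\beta^{1/J})$ relative to nonlinear feedback. Its size is polynomial for fixed $J$ and $\lambda$, and larger versions reduce the conservatism further (Theorem 2).
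- We prove a lower bound for every safe QP, regardless of tube, feedback parameterization, estimator or offline effort (Theorem 3).
- The two bounds give the law $\ln S\approx p/\kappa^2$ for the number $S$ of constraints (Theorem 4).
- Bounded conservatism requires size $2^{\Omega(p)}$ even for semidefinite programs (SDPs), and size $2^{p^{\Omega(1)}}$ for QPs even if every parameter has rank one (Propositions 2 and 3).

*Outline:* Section II defines the problem. Section III presents the scheme and its guarantees. Section IV gives the worst-case example and the resulting trade-off. Section V concludes, and the Appendix proves the two extensions.

*Notation:* Let $\mathbb B=[-1,1]^p$. The gauge of a compact convex set $\mathcal C\ni0$ is $|x|_{\mathcal C}=\inf\{s\ge0\mid x\in s\mathcal C\}$, which may be infinite. A cross-polytope is the convex hull of $\pm t_1,\dots,\pm t_n$ for a basis $t_i$ of $\mathbb R^n$. A random sign vector is $k$-wise uniform if any $k$ or fewer of its entries are independent and uniform. The Euclidean norm is $\|\cdot\|$.

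## II. Problem setup and parameter estimation

### A. Setup

The plant has state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and dynamics

$$x_{t+1}=f_{\theta^*}(x_t,u_t)+d_t,\qquad f_\theta(x,u)=A_\theta x+B_\theta u. \tag{1}$$

It must satisfy $(x_t,u_t)\in\mathcal Z=\{(x,u)\mid Fx+Gu\le\mathbf 1\}$, where $F$ and $G$ have $n_c$ rows.

**Assumption 1.** The matrices are $A_\theta=A_0+\sum_{i=1}^p[\theta]_iA_i$ and $B_\theta=B_0+\sum_{i=1}^p[\theta]_iB_i$. The constant parameter $\theta^*$ lies in a known hypercube $\Theta_0=\bar\theta_0\oplus\eta_0\mathbb B$. The disturbances lie in a compact polytope $\mathbb D\ni0$, and $\mathcal Z$ is compact.

### B. Set membership estimation

We use the moving window estimator of [1, Alg. 1]. It solves $2p$ linear programs (LPs) of fixed size per step. By [1, Lemma 1], its hypercubes $\Theta_t=\bar\theta_t\oplus\eta_t\mathbb B$ satisfy

$$\theta^*\in\Theta_{t+1}\subseteq\Theta_t. \tag{2}$$

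No other property is needed. Note that $\bar\theta'\oplus\eta'\mathbb B\subseteq\bar\theta\oplus\eta\mathbb B$ means $\|\bar\theta'-\bar\theta\|_\infty\le\eta-\eta'$. A point estimate $\hat\theta_t$, such as the least mean squares estimate of [1], [2], enters only the cost.

### C. Complexity and conservatism

Fix $\lambda\in[1/2,1)$. For $\Theta=\bar\theta\oplus\eta\mathbb B$ and $\kappa\ge1$, let $\mathcal C_\kappa(\Theta)$ be the largest set $\mathcal C$ such that every $x\in\mathcal C$ admits an input $u$ with

$$(x,u)\in\mathcal Z,\qquad f_\theta(x,u)\in\lambda\mathcal C\quad\forall\,\theta\in\bar\theta\oplus\kappa\eta\mathbb B. \tag{3}$$

This property is preserved by unions, convex hulls and closures. Hence $\mathcal C_\kappa(\Theta)$ exists, is compact and convex, and contains the origin. It is the maximal $\lambda$-contractive set [8] for the inflated hypercube, with no restriction on the feedback.

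**Definition 1.** A *formulation of size $S$* consists of $S$ linear inequalities and any number of linear equations in the state $x$ and decision variables $\xi$. Its coefficients may depend arbitrarily on the problem data. Let $\mathcal F$ be the set of states for which it is feasible.

- The formulation is *safe* if, from every $x_0\in\mathcal F$, some causal controller satisfies the constraints for all $\theta^*\in\Theta_0$ and all disturbances.
- It has *conservatism $\kappa$* if $\mathcal C_\kappa(\Theta_0)\subseteq\mathcal F$.

The constraints of the initial QP in each of [1]–[3] are a safe formulation. The definition places no restriction on the controller after time zero.

**Assumption 2.** There are a cross-polytope $\mathcal T$ and a condition number $\beta\ge1$ with

$$\mathcal T\subseteq\mathcal C_\kappa(\Theta_0)\subseteq\beta\mathcal T,\qquad \mathbb D\subseteq\tfrac{1-\lambda}{2}\,\mathcal C_\kappa(\Theta_0).$$

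If $\mathcal Z=-\mathcal Z$ and $\mathcal C_\kappa(\Theta_0)$ has nonempty interior, then $\beta=n$ is always possible. Indeed, choose $t_1,\dots,t_n\in\mathcal C_\kappa(\Theta_0)$ with maximal determinant. By Cramer's rule, every point of the set has coordinates in $[-1,1]$ in this basis.

## III. Robust adaptive MPC

### A. Tubes with a branching budget

We first replace the $2^p$ vertices of the hypercube by fewer test points that lie farther out.

**Lemma 1.** For every integer $1\le b\le p$, there is an explicit set $\mathcal W\subset\mathbb R^p$ with

$$|\mathcal W|\le4b^2\,2^{\lceil p/b\rceil},\qquad \mathbb B\subseteq\operatorname{conv}\mathcal W\subseteq\sqrt{3b}\,\mathbb B.$$

*Proof.* The construction in [20] gives a list of at most $4b^2$ vectors in $\{\pm1\}^b$ whose uniformly chosen member $v$ is 4-wise uniform. For $y\in\mathbb R^b$, the variable $X=v^\top y$ satisfies $\mathbb EX^2=\|y\|^2$ and $\mathbb EX^4\le3\|y\|^4$. Hölder's inequality gives

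$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\|y\|_1}{\sqrt{3b}}.$$

Let $\mathcal W$ consist of the vectors $\sqrt{3b}\,(\pm v,\dots,\pm v)$ with $\lceil p/b\rceil$ blocks and all choices of block signs, truncated to length $p$. Pad $y\in\mathbb R^p$ with zeros and split it into blocks $y_l$. Then

$$\max_{w\in\mathcal W}w^\top y=\sqrt{3b}\max_v\sum_l|v^\top y_l|\ge\|y\|_1.$$

This proves the first inclusion. The second is immediate. ∎

Fix a finite set $\mathcal W$ with $\mathbb B\subseteq\operatorname{conv}\mathcal W$, a cross-polytope $\mathcal T$, a horizon $N\ge1$, a branching budget $J\ge1$ and $\mu=(1+\lambda)/2$. For $\Theta=\bar\theta\oplus\eta\mathbb B$ and functions $g',g''$, define

$$\Gamma_\Theta[g',g''](x)=\min_{u,y}\max\Big\{|(x,u)|_{\mathcal Z},\ \tfrac1\mu\Big(g'(y)+\max_{w\in\mathcal W}g''\big(f_{\bar\theta+\eta w}(x,u)-y\big)\Big)\Big\}. \tag{4}$$

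The successor state is split into a part $y$ that is common to all test models and a residual for each model. Only the residuals use up the branching budget. Accordingly, set $g_{0,j}=g_{k,0}=|\cdot|_{\mathcal T}$ and, for $k,j\ge1$,

$$g_{k,j}(x)=\min_{x'}\big\{|x-x'|_{\mathcal T}+\Gamma_\Theta[g_{k-1,j},g_{k-1,j-1}](x')\big\}. \tag{5}$$

The certificate used by the controller is $h_\Theta=\Gamma_\Theta[g_{N-1,J},g_{N-1,J-1}]$.

**Proposition 1.** The following properties hold.

1. The functions $g_{k,j}$ and $h_\Theta$ are finite, nonnegative, polyhedral and sublinear.
2. If $k\ge k'$ and $j\ge j'$, then $g_{k,j}\le g_{k',j'}$.
3. For hypercubes $\Theta'\subseteq\Theta$, we have $h_{\Theta'}\le h_\Theta$.

*Proof.* By induction, each function is the value of a feasible LP with nonnegative objective whose constraints are jointly homogeneous in $x$ and the variables. This gives the first claim and shows that all minima are attained.

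The choice $x'=0$ gives $g_{k,j}\le|\cdot|_{\mathcal T}$, which is the second claim for $k'=0$ or $j'=0$. The other cases follow by induction on $k'$, because $\Gamma_\Theta$ is monotone in both arguments.

For the third claim, every $w\in\mathcal W$ satisfies

$$\bar\theta'+\eta'w\in\bar\theta\oplus(\eta-\eta')\mathbb B\oplus\eta'\operatorname{conv}\mathcal W\subseteq\bar\theta\oplus\eta\operatorname{conv}\mathcal W.$$

Since $g''$ is convex and $f_\theta$ is affine in $\theta$, we obtain $\Gamma_{\Theta'}[g',g'']\le\Gamma_\Theta[g',g'']$. Induction through (5) completes the proof. ∎

### B. Proposed robust adaptive MPC scheme

Unrolling (4) and (5) gives a tree whose root $\emptyset$ has label $(N,J)$. A node $\nu$ with label $(k,j)$ is a leaf if $k=0$ or $j=0$. Otherwise it has one child $\nu0$ with label $(k-1,j)$ and children $\nu w$, $w\in\mathcal W$, with label $(k-1,j-1)$. Given weights $R\succ0$, $P\succeq0$ and a level $\bar s_t$, the controller solves

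$$
\begin{aligned}
\min\ \ &\|u_\emptyset\|_R^2+\|f_{\hat\theta_t}(x_t,u_\emptyset)\|_P^2\\
\text{s.t.}\ \ &x'_\emptyset=x_t,\quad s'_\emptyset\le\bar s_t,\\
&x_{\nu0}+x_{\nu w}=f_{\bar\theta_t+\eta_tw}(x'_\nu,u_\nu),\\
&s_{\nu0}+s_{\nu w}\le\mu s'_\nu,\\
&Fx'_\nu+Gu_\nu\le s'_\nu\mathbf 1,\\
&|x_\nu-x'_\nu|_{\mathcal T}\le s_\nu-s'_\nu .
\end{aligned}\tag{6}
$$

The three middle constraints hold at all inner nodes and for all $w\in\mathcal W$. The last holds at all nodes except the root, with $x'_\nu=0$ and $s'_\nu=0$ at the leaves. It is expressed by $2n+1$ linear inequalities. Any other convex quadratic cost that is bounded below may be used.

By induction from the leaves, the least feasible $s_\nu$ for a given $x_\nu$ is $g_{k,j}(x_\nu)$. Thus (6) is feasible exactly when $h_{\Theta_t}(x_t)\le\bar s_t$.

Each node is a word of length at most $N$ with at most $J$ letters from $\mathcal W$. The size of (6) therefore satisfies

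$$S\le(2n+n_c+2)(N+1)(1+N|\mathcal W|)^J. \tag{7}$$

There are $O(n+m)$ variables per node.

**Algorithm 1 (offline).** Choose $\mathcal W,\mathcal T,N,J$. Verify Assumption 3 below by solving one LP for each vertex of $\mathcal T$ and of $\mathbb D$.

**Algorithm 2 (online).** At each time $t$:

1. Measure $x_t$, and update $\Theta_t$ and $\hat\theta_t$.
2. Compute $\sigma_t=h_{\Theta_t}(x_t)$ by minimizing $s'_\emptyset$ over the constraints of (6).
3. Solve (6) with $\bar s_t=\min\{1,\sigma_t/\sqrt\mu\}$, and apply $u_t=u_\emptyset$.

### C. Theoretical analysis

*Terminal condition:* The set $\mathcal T$ need not be invariant. We require only the following.

**Assumption 3.** We have $h_{\Theta_0}\le|\cdot|_{\mathcal T}$, and $h_{\Theta_0}(d)\le1-\mu$ for all $d\in\mathbb D$.

*Closed-loop properties:* Let $c_{\mathcal Z}=\max\{\|x\|\mid(x,u)\in\mathcal Z\}$.

**Theorem 1.** Let Assumptions 1 and 3 hold, and let $h_{\Theta_0}(x_0)\le1$. Under Algorithm 2, problem (6) is feasible for all $t$, the constraints $(x_t,u_t)\in\mathcal Z$ are satisfied, and

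$$\|x_t\|\le c_{\mathcal Z}\Big(\mu^{t/2}|x_0|_{\mathcal T}+\sum_{i=0}^{t-1}\mu^{(t-1-i)/2}|d_i|_{\mathcal T}\Big). \tag{8}$$

In particular, the closed loop is finite-gain $\mathcal L_2$ stable.

*Proof.* **Part I.** Contraction. Write $h=h_{\Theta_t}$. By (2), Proposition 1 and Assumption 3, we have $h\le h_{\Theta_0}\le|\cdot|_{\mathcal T}$. Subadditivity gives

$$g_{N,J}(x)=\min_{x'}\{|x-x'|_{\mathcal T}+h(x')\}\ge h(x).$$

By Proposition 1, it follows that $h\le g_{N-1,J}$ and $h\le g_{N-1,J-1}$.

Take any feasible point of (6), and let $y$ be the state of the child $\emptyset0$. Since $\theta^*\in\bar\theta_t\oplus\eta_t\operatorname{conv}\mathcal W$, convexity yields

$$h\big(f_{\theta^*}(x_t,u_t)\big)\le g_{N-1,J}(y)+\max_wg_{N-1,J-1}\big(f_{\bar\theta_t+\eta_tw}(x_t,u_t)-y\big)\le\mu\bar s_t .$$

**Part II.** Feasibility. If $\sigma_t\le1$, then $\sigma_t\le\bar s_t\le1$. Hence (6) is feasible and $(x_t,u_t)\in\mathcal Z$. Proposition 1 and Part I give

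$$\sigma_{t+1}\le h(x_{t+1})\le\mu\bar s_t+h_{\Theta_0}(d_t)\le\min\{1,\ \sqrt\mu\,\sigma_t+|d_t|_{\mathcal T}\}.$$

Induction proves the first two claims.

**Part III.** Stability. Equation (4) implies $\|x_t\|\le c_{\mathcal Z}\sigma_t$. Iterating the last inequality from $\sigma_0\le|x_0|_{\mathcal T}$ gives (8). Young's convolution inequality gives the finite $\mathcal L_2$ gain. ∎

Thus the constraints of (6) with $t=0$ and $\bar s_0=1$ are a safe formulation, with $\mathcal F=\{x\mid h_{\Theta_0}(x)\le1\}$.

*Conservatism:* Let $\omega=(1+\lambda)/(1-\lambda)$.

**Theorem 2.** Let Assumption 1 hold, let $\beta\ge1$ and $N\ge\omega\ln(2\omega\beta)$. Suppose that either

- (i) $\mathcal W$ is given by Lemma 1 and $\kappa\ge\sqrt{3b}\;\omega\,(2\omega\beta)^{1/J}$, or
- (ii) $\mathcal W=\{\pm1\}^p$, $J=N$ and $\kappa\ge1$.

Then every hypercube $\Theta$ with $\mathcal C_\kappa(\Theta)\subseteq\beta\mathcal T$ satisfies

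$$h_\Theta\le|\cdot|_{\mathcal C_\kappa(\Theta)}. \tag{9}$$

If Assumption 2 holds with these $\kappa,\beta,\mathcal T$, then Assumption 3 holds, and (6) gives a safe formulation with conservatism $\kappa$.

*Proof.* Write $c=|\cdot|_{\mathcal C_\kappa(\Theta)}$ and $\gamma=\lambda/\mu=1-1/\omega$. By hypothesis, $|\cdot|_{\mathcal T}\le\beta c$ and $\gamma^N\le1/(2\omega\beta)$.

**Part I.** One step. Let $\delta\in(0,1]$ satisfy $\mathcal W\subseteq\delta\kappa\mathbb B$, and suppose that $g'\le a'c$ and $g''\le a''c$.

Take $x$ with $c(x)<\infty$. Rescaling (3) gives an input $u$ with $|(x,u)|_{\mathcal Z}\le c(x)$ and $c(f_\theta(x,u))\le\lambda c(x)$ for all $\theta\in\bar\theta\oplus\kappa\eta\mathbb B$. Choose $y=(1-\delta)f_{\bar\theta}(x,u)$. Since $f_\theta$ is affine in $\theta$,

$$f_{\bar\theta+\eta w}(x,u)-y=\delta\,f_{\bar\theta+\eta w/\delta}(x,u).$$

The parameter on the right lies in the inflated hypercube. Therefore

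$$\Gamma_\Theta[g',g'']\le\max\big\{1,\ \gamma\big((1-\delta)a'+\delta a''\big)\big\}\,c. \tag{10}$$

The choice $x'=x$ in (5) transfers this bound to $g_{k,j}$.

**Part II.** Case (i). Set $\varepsilon=(2\omega\beta)^{-1/J}$ and $\delta=\varepsilon/\omega$, so that $\mathcal W\subseteq\delta\kappa\mathbb B$. We claim that $g_{k,j}\le a_{k,j}c$, where

$$a_{k,j}=1+\beta(\gamma^k+\varepsilon^j).$$

This holds for $k=0$ or $j=0$, because then $a_{k,j}\ge\beta$. For $k,j\ge1$, we use $\gamma(1-\delta+\delta/\varepsilon)\le\gamma(2-\gamma)\le1$ to obtain

$$\gamma\big((1-\delta)a_{k-1,j}+\delta a_{k-1,j-1}\big)\le\gamma+\beta(\gamma^k+\varepsilon^j).$$

Together with (10), this proves the claim by induction. At $(k,j)=(N,J)$, the right side is at most $\gamma+1/\omega=1$. Hence (10) gives (9).

**Part III.** Case (ii). With $\delta=1$, induction on (10) gives $g_{k,k}\le\max\{1,\beta\gamma^k\}c$. One more application gives $h_\Theta\le\max\{1,\beta\gamma^N\}c=c$.

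**Part IV.** Terminal condition. Apply (9) to $\Theta_0$. The inclusion $\mathcal T\subseteq\mathcal C_\kappa(\Theta_0)$ gives $h_{\Theta_0}\le|\cdot|_{\mathcal T}$. The condition on $\mathbb D$ gives $h_{\Theta_0}(d)\le(1-\lambda)/2=1-\mu$. Theorem 1 now applies. ∎

### D. Discussion

**Remark 1 (Adaptation).** The feasible sets $\{h_{\Theta_t}\le1\}$ grow with $t$. If the state projection of $\mathcal Z$ lies in $\beta\mathcal T$, then (9) shows that they contain $\mathcal C_\kappa(\Theta_t)$ at every time. The guarantee thus follows the current estimate without any redesign.

**Remark 2 (Relation to other tubes).** For $J=1$, there is one predicted trajectory, and all residuals are measured by one fixed gauge, much as in [1]. For $J=N$ and $y=0$, we obtain a scenario tree [7]. A constant budget between these extremes already reaches the exponent $1/2$ to any prescribed accuracy when $\beta$ is polynomial in $p$.

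## IV. Worst-case example

*Model:* Fix an integer $1\le\ell\le p$, and set $q=\lfloor p/\ell\rfloor$ and $r=\ell+1$. The state consists of tensors $x^{(i)}\in(\mathbb R^q)^{\otimes(r-i)}$ for $i=0,\dots,\ell$. The parameter contains blocks $\theta^{(1)},\dots,\theta^{(\ell)}\in\mathbb R^q$, and any remaining entries have no effect. Let $\Theta_0=\mathbb B$ and $\mathbb D=\{0\}$. The dynamics are

$$x^{(0)}_{t+1}=0,\qquad x^{(i)}_{t+1}=x^{(i-1)}_t[\theta^{(i)}], \tag{11}$$

where the bracket contracts the first index of the tensor. The input $u\in\mathbb R^q$ appears only in the constraints

$$\|x^{(i)}\|_\infty\le1\ \ (i<\ell),\qquad |[x^{(\ell)}]_j|-[u]_j\le\tfrac1{2q},\qquad\sum_j[u]_j\le\tfrac12. \tag{12}$$

The last two can be satisfied by some $u$ exactly when $\|x^{(\ell)}\|_1\le1$. Assumption 1 holds, with $n\le(\ell+1)p^{\ell+1}$ and $n_c=2n+1$.

*Lower bound:* For a tensor $z$ of order $j$, define

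$$\|z\|_\square=\max_{\sigma^1,\dots,\sigma^j\in[-1,1]^q}\langle z,\sigma^1\otimes\dots\otimes\sigma^j\rangle .$$

The maximum is attained at sign vectors, and $\|z\|_\infty\le\|z\|_\square\le\|z\|_1$. For $j=1$, this is the $1$-norm.

**Lemma 2.** Let $\mathcal F_0\subset(\mathbb R^q)^{\otimes r}$ be the feasible set of a formulation of size $S$, and suppose that

$$\{z\mid\|z\|_\square\le1/\alpha\}\subseteq\mathcal F_0\subseteq\{z\mid\|z\|_\square\le1\}. \tag{13}$$

Then, with $\Lambda=r+2\ln(S+1)$,

$$\alpha\ge\frac1{5\Lambda}\Big(\frac{rq}{e\Lambda}\Big)^{\ell/2}.$$

*Proof.* **Part I.** Random instances. Let $\sigma=(\sigma^1,\dots,\sigma^r)$ be uniform in $\{\pm1\}^{rq}$, and write $\chi(\sigma)=\sigma^1\otimes\dots\otimes\sigma^r$. The $q^r$ entries of $\chi$ are orthonormal monomials of degree $r$.

Set $\tau=\sqrt{3rq\cdot q^r}$. By Hoeffding's inequality and a union bound, a uniform sign tensor has $\|z\|_\square>\tau$ with probability at most $2^{rq}e^{-3rq/2}\le1/2$. Let $z$ be a uniform sign tensor conditioned on $\|z\|_\square\le\tau$, independent of $\sigma$. Its law is symmetric, and $z/(\alpha\tau)\in\mathcal F_0$.

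**Part II.** Factorization. The inequality $\langle\cdot,\chi(\sigma)\rangle\le1$ is valid on $\mathcal F_0$. By Farkas' lemma, its slack is a nonnegative combination of the $S$ slacks of the formulation and the constant $1$, with coefficients that depend only on $\sigma$. Fix feasible decision variables for each point $z/(\alpha\tau)$. After dropping zero terms and normalizing, we obtain

$$M(z,\sigma):=1-\frac{\langle z,\chi(\sigma)\rangle}{\alpha\tau}=\sum_i\pi_i\,\phi_i(z)\,\psi_i(\sigma).$$

There are at most $S+1$ terms, with $\pi_i>0$, $\phi_i,\psi_i\ge0$ and $\mathbb E\phi_i=\mathbb E\psi_i=1$.

Averaging $M$ over either argument gives $1$. Hence $\sum_i\pi_i=1$ and $\phi_i,\psi_i\le1/\pi_i$. Multiplying by $\langle z,\chi(\sigma)\rangle$ and averaging gives

$$\frac{q^r}{\alpha\tau}=-\sum_i\pi_i\big\langle\mathbb E[\phi_iz],\mathbb E[\psi_i\chi]\big\rangle\le\sum_i\pi_i\,\|\mathbb E[\phi_iz]\|\,\|\mathbb E[\psi_i\chi]\|. \tag{14}$$

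**Part III.** Size of the terms. The Bonami inequality [21, Thm. 9.21] states that a polynomial $Q$ of degree $j$ in uniform signs satisfies $\|Q\|_{L^\varrho}\le(\varrho-1)^{j/2}\|Q\|_{L^2}$ for $\varrho\ge2$. If $\phi\le H$ is a probability density with respect to the uniform law, Hölder's inequality therefore gives

$$\mathbb E[\phi Q]\le H^{1/\varrho}(\varrho-1)^{j/2}\|Q\|_{L^2}.$$

Apply this to unit linear combinations of the entries of $z$ and of $\chi$. The conditioning of $z$ costs a factor of at most $2$ in the density. For any $\varrho_1,\varrho_2\ge2$, we get

$$\|\mathbb E[\phi_iz]\|\le(2/\pi_i)^{1/\varrho_1}(\varrho_1-1)^{1/2},\qquad\|\mathbb E[\psi_i\chi]\|\le\pi_i^{-1/\varrho_2}(\varrho_2-1)^{r/2}.$$

**Part IV.** Summation. Let $L=\ln(S+1)$, $\varrho_1=2+2L$ and $\varrho_2=2+2L/r$. Concavity gives

$$\sum_i\pi_i^{1-1/\varrho_1-1/\varrho_2}\le(S+1)^{1/\varrho_1+1/\varrho_2}.$$

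Moreover, $(2(S+1))^{1/\varrho_1}\le e^{1/2}$ and $(S+1)^{1/\varrho_2}\le e^{r/2}$. Since $\varrho_1-1\le\Lambda$ and $\varrho_2-1=\Lambda/r$, inequality (14) becomes

$$\frac{q^r}{\alpha\tau}\le(e\Lambda)^{1/2}\Big(\frac{e\Lambda}r\Big)^{r/2}.$$

Substituting $\tau$ and using $\sqrt3\,e<5$ proves the lemma. ∎

**Theorem 3.** For every $\kappa\ge1$, the system (11)–(12) satisfies Assumption 2 with $\beta=n(2\kappa)^\ell$. Every safe formulation for it with conservatism $\kappa$ has

$$\ln(S+1)\ge\frac1{10}\Big(\frac p{5\kappa^2}\Big)^{\ell/(\ell+2)}-\frac{\ell+1}2. \tag{15}$$

*Proof.* **Part I.** A contractive set. Define

$$c(x)=\max_i\,(2\kappa)^{\ell-i}\|x^{(i)}\|_\square .$$

For $\theta\in\kappa\mathbb B$, the dynamics (11) reduce $c$ by a factor of at least $2$. If $c(x)\le1$, then (12) can be satisfied. Since $\lambda\ge1/2$, we have $\{c\le1\}\subseteq\mathcal C_\kappa(\Theta_0)\subseteq[-1,1]^n$. Assumption 2 follows with $\mathcal T=\{x\mid\|x\|_1\le(2\kappa)^{-\ell}\}$.

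**Part II.** Safety. Let $\mathcal F_0=\{z\mid(z,0,\dots,0)\in\mathcal F\}$, which again has a formulation of size $S$. From such an initial state, every controller produces

$$x_\ell^{(\ell)}=z[\theta^{(1)}]\cdots[\theta^{(\ell)}].$$

Safety requires this vector to have $1$-norm at most $1$ for every constant $\theta\in\mathbb B$. This is the condition $\|z\|_\square\le1$. Together with Part I, we obtain (13) with $\alpha=(2\kappa)^\ell$.

**Part III.** Lemma 2 and $rq\ge p/2$ give

$$(5\Lambda)^{1+2/\ell}\ge\frac{5rq}{4e\kappa^2}\ge\frac p{5\kappa^2}.$$

Solving for $\ln(S+1)$ yields (15). ∎

*Optimal trade-off:* Consider all systems with $p$ parameters and $n,m,n_c\le\beta$ that satisfy Assumptions 1 and 2 with $\kappa$ and $\beta$. Let $S^*(p,\kappa,\beta)$ be the least number such that each of them has a safe formulation of at most that size with conservatism $\kappa$.

**Theorem 4.** Fix $\lambda\in[1/2,1)$. There is a constant $C$, depending only on $\lambda$, such that the following hold for $p\ge8$.

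1. For all $\kappa\ge1$ and $\beta\ge3$,
$$\ln S^*\le C\Big(\frac p{\kappa^2}+\ln(p\ln\beta)\Big)\ln\beta .$$
2. For $1\le\kappa\le\sqrt p$ and $\beta\ge p^{2\ln p+5}$,
$$\ln(S^*+1)\ge\frac p{370\,\kappa^2}-\ln p .$$
3. Let $\beta=p^a$ and $\kappa=p^\vartheta$ with fixed $a\ge5$ and $\vartheta\ge0$, and let $p\to\infty$. If $\vartheta>1/2$, then $S^*\le p^{O(1)}$. If $\vartheta<1/2$, then $\ln S^*=\Omega\big(p^{(1-2\vartheta)\ell/(\ell+2)}\big)$, where $\ell=\lfloor(a-3)/2\rfloor$.

The upper bounds are attained by the scheme of Section III.

*Proof.* **Part I.** Upper bounds. Take $N=\lceil\omega\ln(2\omega\beta)\rceil$. If $\kappa\ge5\omega$, use Theorem 2(i) with

$$J=\lceil\ln(2\omega\beta)\rceil,\qquad b=\min\{p,\lfloor\kappa^2/(5\omega)^2\rfloor\}.$$

Then $\ln|\mathcal W|=O(p/\kappa^2+\ln p)$. If $\kappa<5\omega$, use Theorem 2(ii), for which $\ln|\mathcal W|=O(p)=O(p/\kappa^2)$. In both cases, (7) proves the first claim.

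For $\vartheta>1/2$, take $b=p$ and a constant $J$ with $a/J<\vartheta-1/2$. Theorem 2(i) applies for large $p$. Since $|\mathcal W|\le8p^2$ and $N=O(\ln p)$, the bound (7) is polynomial.

**Part II.** Lower bounds. For $\kappa\le\sqrt p$, the dimensions and the condition number of the example are at most $3n(2\kappa)^\ell\le p^{2\ell+3}$. The case $\vartheta<1/2$ thus follows from (15).

For the second claim, take $\ell=\lceil\ln p\rceil$. Then $X^{\ell/(\ell+2)}\ge e^{-2}X$ for $0<X\le p$, and $(\ell+1)/2\le\ln p$. Insert both in (15). ∎

*Extensions:* Neither SDPs nor parameters of rank one allow bounded conservatism at polynomial size in general, with the QP restriction retained in the second case. The proofs are in the Appendix.

**Proposition 2.** Let $\ell\ge2$, and allow linear matrix inequalities of total order $S$ in Definition 1. Every safe formulation for (11)–(12) with conservatism $\kappa$ satisfies

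$$\ln(S+1)\ge c_\ell\,p\,\kappa^{-4\ell/(\ell-1)}-C',$$

where $c_\ell>0$ depends only on $\ell$ and $C'$ is absolute.

**Proposition 3.** For every $\kappa\ge1$, there is $c>0$ with the following property. For infinitely many $p$, there is a system with $n,m,n_c=O(p)$ and $\operatorname{rank}[A_i\ B_i]\le1$ for $i=1,\dots,p$, for which every safe formulation with conservatism $\kappa$ has $S\ge2^{p^c}$.

Proposition 2 with $\ell=2$ shows that the factor $2^p$ in [1] cannot be replaced by $2^{o(p)}$ at bounded conservatism, already for $n=O(p^3)$.

**Remark 3 (Role of the input).** The input in (12) only encodes a $1$-norm ball. One can instead contract $x^{(\ell)}$ with one more parameter block and bound the resulting scalar. This gives a system with box constraints and no inputs, for which (13) holds with $\alpha=(2\kappa)^r$. For fixed $r$, polynomial size then forces $\kappa\ge p^{1/2-1/(2r)-o(1)}$.

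**Remark 4 (Scope).** The lower bounds concern the set of states that a formulation certifies, and they are worst-case statements. The benchmark (3) is the best robust feedback for the current hypercube. It does not include controllers that plan to learn, so Theorem 2 makes no claim relative to dual control. We have not optimized the constants or tested (6) numerically.

## V. Conclusion

For a fixed contraction rate and systems satisfying Assumption 2, the worst-case trade-off for QPs is governed by $p/\kappa^2$. For polynomially bounded dimensions and conditioning as in Theorem 4, the exponent $1/2$ separates the conservatism that polynomial size can guarantee from the conservatism that it cannot. Tubes with a branching budget attain this exponent to any accuracy and remain recursively feasible under the estimator of [1].

Three questions remain open. The first is the polylogarithmic gap in Theorem 4. The second is the exponent for SDPs of polynomial size, which Theorem 2 and Proposition 2 place between $1/4$ and $1/2$ as $a$ grows. The third is the sharp law for parameters of rank one.

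## Appendix

### A. Semidefinite programs

We use two results from the preprint [18]. Nothing other than Proposition 2 and its stated consequences depends on them.

- If a set has a semidefinite formulation of order $S$, then the matrix of slacks of finitely many valid inequalities at finitely many of its points has positive semidefinite rank at most $S+1$ [18, Thm. 2.4].
- Let $\phi(x),\psi(y)\in\{\pm1\}^L$ be $2\Delta$-wise uniform for uniform $x,y$, with $\Delta\ge1$. Let $F_y$ be affine, with $F_y(\phi(x))\in[0,1]$ and $\mathbb E_yF_y(\psi(y)/4)\le-1/2$. Then the matrix with entries $F_y(\phi(x))$ has positive semidefinite rank at least $c'e^{c''\Delta}$, for absolute $c',c''>0$ [18, Main Thm. 1, with $\rho=1/2$].

As in [18], we apply these to a random system of parity equations.

*Proof of Proposition 2.* As in Theorem 3, the slice $\mathcal F_0$ satisfies (13) with $\alpha=(2\kappa)^\ell$. Set

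$$L=\lceil192\,rq\,\alpha^2\rceil,\qquad\Delta=\Big\lfloor\frac q2\Big(\frac{2eL}q\Big)^{-2/(\ell-1)}\Big\rfloor\ge c_\ell'\,p\,\kappa^{-4\ell/(\ell-1)}-1 .$$

If $\Delta=0$, the claim is trivial, so let $\Delta\ge1$.

**Part I.** Independence. Draw $L$ independent uniform positions in $\{1,\dots,q\}^r$, and let $\psi(\sigma)$ list the entries of $\chi(\sigma)$ at these positions. A product of $s$ listed entries is constant only if their indices pair up in each of the $r$ coordinates. This has probability at most $(s/q)^{sr/2}$. Moreover,

$$\sum_{s=1}^{2\Delta}\binom Ls\Big(\frac sq\Big)^{sr/2}\le\sum_{s=1}^{2\Delta}\Big(\frac{eL}q\Big(\frac{2\Delta}q\Big)^{(\ell-1)/2}\Big)^s<1 .$$

We can therefore fix the positions so that $\psi(\sigma)$ is $2\Delta$-wise uniform. In particular, they are distinct.

**Part II.** Slack matrix. By Hoeffding's inequality and a union bound, some $z_0\in\{\pm1\}^L$ satisfies

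$$|\langle z_0,\psi(\sigma)\rangle|\le\sqrt{3rqL}\le L/(8\alpha)\quad\text{for all }\sigma.$$

Let $\phi(\sigma')$ be the entrywise product of $z_0$ and $\psi(\sigma')$. It is also $2\Delta$-wise uniform. Regard it as a tensor supported on the chosen positions. Since $\psi$ is multiplicative in $\sigma$, we have $\|8\phi(\sigma')/L\|_\square\le1/\alpha$, so this point lies in $\mathcal F_0$.

Define $F_\sigma(v)=\frac12(1-8\langle v,\psi(\sigma)\rangle/L)$. Then $F_\sigma(\phi(\sigma'))\in[0,1]$ is half the slack of a valid inequality of $\mathcal F_0$, and $F_\sigma(\psi(\sigma)/4)=-1/2$. The two cited results give $S+1\ge c'e^{c''\Delta}$. ∎

### B. Parameters of rank one

We use [19, Cor. 1.3]: for every $\varepsilon>0$, there is $c>0$ such that no LP relaxation of Max-Cut on $q$ vertices, for large $q$, has size below $2^{q^c}$ and integrality gap below $2-\varepsilon$. Here a relaxation is one polytope with a point for every cut and a linear objective for every graph that is exact at these points.

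*Proof of Proposition 3.* **Part I.** Model. Fix an even $L\ge64\kappa^2$. Index the $p=q^L$ parameters by sequences $j=(a_1,\dots,a_L)\in\{1,\dots,q\}^L$, and let $m_j=\frac1L\sum_{i=1}^L(-1)^ie_{a_i}\in\mathbb R^q$. Take $\Theta_0=\mathbb B$, $\mathbb D=\{0\}$ and

$$x^{(0)}_{t+1}=0\in\mathbb R^p,\qquad x^{(1)}_{t+1}=\sum_j[\theta]_j[x_t^{(0)}]_j\,m_j .$$

Each parameter matrix has rank at most one. Impose $\|x^{(0)}\|_\infty\le2$, and impose $\|x^{(1)}\|_1\le1$ through inputs as in (12). Define

$$\Phi(z)=\max_{\sigma\in\{\pm1\}^q}\sum_j|[z]_j|\,|m_j^\top\sigma|,\qquad\mathcal F_0=\{z\mid(z,0)\in\mathcal F\}.$$

Safety gives $\Phi\le1$ on $\mathcal F_0$. The unit ball of $\max\{\|x^{(0)}\|_\infty/2,\ 2\kappa\Phi(x^{(0)}),\ \|x^{(1)}\|_1\}$ satisfies (3). Hence $\mathcal F_0$ contains every $z$ with $\|z\|_\infty\le2$ and $\Phi(z)\le1/(2\kappa)$.

**Part II.** Graphs with small cuts. Consider a graph whose best cut contains a fraction $\mathrm{opt}\le1/2+1/L$ of the edges. Let $z$ be the law of the stationary random walk $(a_1,\dots,a_L)$, and let $\Pi$ be minus its transition matrix. This matrix is self-adjoint for the stationary inner product and maps $[-1,1]$-valued vectors to such vectors.

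Independent rounding gives $\langle v,\Pi v\rangle\le2\,\mathrm{opt}-1\le2/L$ whenever $\|v\|_\infty\le1$. Fix $\sigma$, and write $\gamma_i=\langle\sigma,\Pi^i\sigma\rangle$. For even $i\ge2$, the choice $v=\frac12(I+\Pi)\Pi^{i/2-1}\sigma$ gives $\gamma_{i-1}+2\gamma_i+\gamma_{i+1}\le8/L$. Therefore

$$L^2\sum_j[z]_j(m_j^\top\sigma)^2=L(\gamma_0+\gamma_1)+\sum_{i=2,4,\dots,L-2}(L-i)(\gamma_{i-1}+2\gamma_i+\gamma_{i+1})\le4L .$$

By the Cauchy–Schwarz inequality, $\Phi(z)\le2/\sqrt L\le1/(4\kappa)$. Thus $2z\in\mathcal F_0$.

**Part III.** A relaxation of Max-Cut. Introduce $y_{ab}=y_{ba}\in[0,1]$ with $y_{aa}=0$, and $v\in\mathbb R^p$, subject to

$$\langle v,z'\rangle\le1\ \ \forall z'\in\mathcal F_0,\qquad[v]_j\ge1-\sum_{i=1}^{L-1}(1-y_{a_ia_{i+1}})\ \ \forall j.$$

By Farkas' lemma, the first condition has a lifted description with $S+1$ inequalities. A cut $\sigma$ is represented by $y_{ab}=(1-\sigma_a\sigma_b)/2$ and $[v]_j=|m_j^\top\sigma|$. This point is feasible, because $\Phi\le1$ on $\mathcal F_0$ and $[v]_j=1$ whenever the sequence $j$ crosses the cut at every step. After factoring out lines and truncating, we obtain a polytope of size $S+O(p)$ that contains all these points.

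Let $\mathrm{val}$ be the average of $y$ over the edges of a graph. If the graph is as in Part II, then

$$\tfrac12\ge\langle v,z\rangle\ge1-(L-1)(1-\mathrm{val}),$$

so $\mathrm{val}\le1-1/(2L)$. Since $\mathrm{opt}\ge1/2$, the ratio $\mathrm{val}/\mathrm{opt}$ is at most $2-1/L$. For every other graph, it is at most $1/(1/2+1/L)\le2-1/L$.

The cited theorem now gives $S+O(q^L)\ge2^{q^c}$ for a constant $c>0$ that depends only on $L$. Since $p=q^L$, the claim follows after decreasing $c$. ∎
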